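# How Much Can an Adversarially Augmented Reserve Help? Tight Error Floors for Strongly Convex Federated Learning under Input Poisoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** REVERB-FL counters poisoned client inputs by retraining on a clean server-side reserve and on attacked copies of it. We determine the best that any server can do with such a reserve, for smooth convex losses and a $\mu$-strongly convex objective. At most a fraction $\rho$ of the clients use attacks from a known library of entropy $H$, without seeing unused reserve records. An attack shifts a gradient by at most $\Gamma$, and clean gradients have variance at most $\sigma^2$ in each direction. With exact client gradients, and an i.i.d. reserve whose size $n$ exceeds explicit thresholds, the minimax excess loss is, up to universal constants,
$$\frac1\mu\min\Big\{\rho^2\Gamma^2,\ \rho\Gamma\sigma\sqrt{\frac{H+\ln(1/\rho)}{n}}\Big\}.$$
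Neither the rate nor the thresholds involve the number of model parameters. The $n^{-1/2}$ lower bound uses heterogeneous clients and already holds when the only attack is FGSM with a known budget. The upper bound replays the attacks on the reserve and subtracts a fitted combination of the resulting gradient shifts. In contrast, REVERB-FL with plain SGD has worst-case error at least $\rho^2\Gamma^2/(2\mu)$ for every reserve size.

## I. Introduction

Audio classifiers are increasingly trained on recordings that cannot leave the devices that captured them. Federated learning (FL) permits this by averaging client updates, most commonly with FedAvg [2]. Since the server does not inspect the recordings, a client can perturb its spectrograms before training. Attacks such as FGSM [3] and PGD [4] have been used in this way against federated signal classifiers [5].

Peechara and Sahay [1] proposed REVERB-FL for this threat. Their server holds a small clean reserve, runs the anticipated attacks on it, and retrains on the clean and attacked examples after each aggregation. This exploits a feature that general Byzantine models lack: the server can reproduce the attack. Their convergence bound, however, has no term for the benefit of augmentation and no explicit dependence on the reserve size. It leaves open how much of the FedAvg error floor, of order $\rho^2\Gamma^2/\mu$, can be removed.

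We answer this question in the strongly convex setting, under the assumptions of Sec. III.

**Summary of Contributions:**

1. **A lower bound for every server.** With heterogeneous clients, the worst-case floor cannot decay faster than $n^{-1/2}$, even for one known attack and unlimited communication (Theorem 3).
2. **A matching defense.** Subtracting replayed attacks attains the lower bound in $n,\rho,\Gamma,\sigma,H$ and $\mu$ simultaneously, given exact client gradients and a reserve above two explicit thresholds (Theorem 1 and Corollary 1). The defense needs only the averaged client gradient and allows any $\rho\le1$.
3. **A limit on additive augmentation.** On quadratic problems with i.i.d. clients, no data-independent SGD schedule lets REVERB-FL improve on the undefended floor as the model dimension grows (Theorem 2).

Sec. II discusses earlier work. Sec. III gives the model, the defense and its analysis, and Sec. IV gives the lower bounds. Secs. V and VI cover limitations and conclusions. The longer proofs are in the appendices.

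## II. Related Works

Without trusted data, heterogeneity creates an unavoidable error under Byzantine attacks [6]. For poisoning with bounded gradient disturbance, Peng *et al.* [7] show that plain averaging has an error quadratic in the poisoned fraction and in the disturbance. They also show that this is order-optimal under strong heterogeneity. It corresponds to the first term of our rate.

Trusted server data are used to score updates in FLTrust [8], and for both filtering and training by Mai *et al.* [9]. The statistical model is semi-verified learning [10]. The closest minimax result is that of Liu *et al.* [11]. With honest fraction $\alpha$ and sufficiently many clients, they estimate a gradient with squared error $O((\sigma^2/n+s^2)/\alpha)$, where $s^2$ bounds the directional variance of an honest report. They prove this optimal against arbitrary messages in their setting. The term $s^2/\alpha$ persists as the reserve grows. Training on the reserve alone has vanishing error, but that error scales with the total gradient variance, which can be $\sigma^2$ times the model dimension.

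Simulating corruption also has precedents. Geiping *et al.* [12] train on simulated poisons. Mozafari *et al.* [13] subtract a scaled weight update obtained on a corrupted proxy set. Prediction-powered inference [14] corrects a bias using paired accurate and inaccurate observations. Our server has no such pairs, because it does not know which part of the population was attacked.

Our tools are established ones. The fitting step and the block construction follow ideas from convex aggregation and sparse normal means [15], [16], including Maurey's sampling argument. Chaining robust scalar estimates is taken from Bartl and Mendelson [17]. The retraining step is streaming SVRG [18], [19]. What is new, to our knowledge, is the minimax floor for reproducible attacks: it vanishes with $n$ uniformly in the model dimension, and its order is determined exactly.

## III. Methodology

We specify the data and classifier (Secs. III-A and III-B), the protocol (Sec. III-C) and the adversary (Sec. III-D). We then describe the defense (Sec. III-E) and analyze it (Sec. III-F).

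### A. Signal Modeling

An example is a pair $z=(x,y)$, where $x\in\mathbb R^d$ is a flattened spectrogram or another feature vector and $y$ is a label. Client $i\in[N]$ has clean distribution $P_i$, and $P=N^{-1}\sum_iP_i$. The $P_i$ need not be equal.

### B. Classifier Modeling

The model has parameters $\theta$ of any finite dimension and loss $\ell(z;\theta)$, such as cross-entropy with weight decay. Write
$$g(z;\theta)=\nabla_\theta\ell(z;\theta),\qquad \varphi(\theta)=\mathbb E_P\,\ell(z;\theta),\qquad F(\theta)=\varphi(\theta)-\min\varphi .$$
As in [1], the target $\varphi$ averages the clean objectives of all clients. Norms are Euclidean unless marked otherwise.

### C. Federated Learning Setup

The reserve consists of $n$ i.i.d. clean examples from $P$, independent of the clients' training examples. In each round the server broadcasts a model. Our defense uses only the average $G$ of the clients' gradients at that model, computed on fresh examples. The lower bound will allow the server much more.

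### D. Adversarial Model Poisoning

At most $\rho N$ clients are adversarial, where $\rho\in(0,1]$. They may replace $(x,y)$ by $(x+\delta,y)$, using an attack from a library known to the server. For instance, FGSM takes $\delta=\varepsilon\,\mathrm{sign}(\nabla_x\ell)$. An attack produces the *shift*
$$g((x+\delta,y);\theta)-g(z;\theta),$$
averaged over the attack's coins if it is randomized. Let $\mathcal V(z;\theta)$ be the set of shifts the library can produce. The server can compute this set on its reserve.

At the start of each round, every attacker fixes a rule for deciding, example by example, whether and how to attack. The rule may depend on $P_1,\dots,P_N$ and on the entire past. It may not depend on reserve records that the server has not yet used.

Take a random example $z\sim P$ from a random client. Let $I\in\{0,1\}$ indicate an attack, and let $\Delta\in\mathcal V(z;\theta)$ be the shift. Conditionally on the past and the rules,
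$$G=\nabla\varphi(\theta)+b+\xi,\qquad b=\mathbb E[I\Delta],\qquad \mathbb EI\le\rho. \tag{1}$$
Here $\xi$ is the clients' sampling noise, and we assume $\mathbb E\|\xi\|^2\le\nu^2$. *Exact reports* means $\nu=0$.

### E. Proposed Framework: Replay and Subtract

Averaging shifts over the reserve does not estimate $b$, since the attacked examples need not be typical of $P$. We instead fit separate weights for each reserve example.

Let $H$ and the nets $\mathcal V_l(z;\theta)$ be as in Assumption 3 below, with $\mathcal V_0=\{0\}$. Put
$$\Lambda=H+\ln(1/\rho),\qquad k=\lceil2\Lambda\rceil .$$
Fix the broadcast model $\bar\theta$ and take $2m$ unused reserve records. If $m<k$, set $\hat g=G$. Otherwise put $l_*=1+\lfloor\log_4(m/k)\rfloor$, so that $l_*k\le m$, and compute $\hat g$ by steps (i)–(iii).

*(i) Replay.* For the first $m$ records $z_1,\dots,z_m$, compute the nets $\mathcal V_l(z_i;\bar\theta)$ for $l\le l_*$. Give each point at level $l\ge1$ a nearest parent at level $l-1$. The difference between a point and its parent is a *level-$l$ link*. Each point at level $l_*$ is the sum of the $l_*$ links on its path to $0$.

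*(ii) Measure.* For level $l$, form $lk$ disjoint blocks of size $\lfloor m/(lk)\rfloor$ from the other $m$ records. Let $\bar g_B$ be the mean clean gradient at $\bar\theta$ on block $B$. The score of a level-$l$ link $h$ is the median over blocks of $\langle h,G-\bar g_B\rangle$. For $v\in\mathcal V_{l_*}(z_i;\bar\theta)$, let $Y_{iv}$ be the sum of the scores on its path.

*(iii) Subtract.* Let $\mathcal W$ be the set of weights $w_{iv}\ge0$ with $\sum_vw_{iv}\le1/m$ for each $i$ and $\sum_{i,v}w_{iv}\le\rho$. With $U(w)=\sum_{i,v}w_{iv}v$, solve a convex quadratic program and correct the report:
$$\hat w\in\arg\min_{w\in\mathcal W}\Big\{\|U(w)\|^2-2\sum_{i,v}w_{iv}Y_{iv}\Big\},\qquad \hat g=G-U(\hat w). \tag{2}$$

*(iv) Retrain.* From $\vartheta_0=\bar\theta$, take $r$ steps, each on an unused record $z'_j$:
$$\vartheta_{j+1}=\vartheta_j-\eta\big(g(z'_j;\vartheta_j)-g(z'_j;\bar\theta)+\hat g\big). \tag{3}$$

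> **Algorithm 1: Replay and Subtract**
>
> **Input:** $\theta^{(0)}$, number of rounds $R$, $\eta=1/(48L)$, $r=\lceil768L/\mu\rceil$.
>
> For $t=1,\dots,R$:
> 1. Broadcast $\bar\theta=\theta^{(t-1)}$ and receive $G$.
> 2. Compute $\hat g$ with $m=\lfloor n2^{t-R-3}\rfloor$.
> 3. Run (3) and set $\theta^{(t)}=r^{-1}\sum_{j<r}\vartheta_j$.
>
> **Return:** $\theta^{(R)}$.

The algorithm uses at most $n/2+rR$ records.

### F. Convergence Analysis

The assumptions are imposed for all $\theta$ and all examples that can occur.

**Assumption 1 (Smoothness and convexity).** Each $\ell(z;\cdot)$ is convex and $L$-smooth, and $\varphi$ is $\mu$-strongly convex.

**Assumption 2 (Directional variance).** $\mathrm{Var}_P\langle v,g(z;\theta)\rangle\le\sigma^2\|v\|^2$ for every $v$.

**Assumption 3 (Library entropy).** Every shift has norm at most $\Gamma$. For some $H\ge1$ and every integer $l\ge1$, the set $\mathcal V(z;\theta)$ contains a $2^{-l}\Gamma$-net $\mathcal V_l(z;\theta)$ of at most $e^{lH}$ points.

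**Remark.** A library of $J$ attacks with shifts bounded by $\Gamma$ has $H=\max\{1,\ln J\}$, and (2) then has at most $mJ$ variables. The library of [1] has $J=3$. To cover infinite libraries, suppose that
$$\|g((x,y);\theta)-g((x',y);\theta)\|\le(\Gamma/\varepsilon)\|x-x'\|_\infty, \tag{4}$$
which is the type of condition used to bound the gradient bias in [1]. A grid of $2^l$ budgets gives $H=1$ for FGSM with any budget in $[0,\varepsilon]$. A grid of $2^{ld}$ points gives $H=\max\{1,d\ln2\}$ for *all* perturbations with $\|\delta\|_\infty\le\varepsilon$.

**Notation.** For real $n'>0$, define
$$\Psi(n')=\min\Big\{\rho^2\Gamma^2,\ \rho\Gamma\sigma\sqrt{\Lambda/n'}+\rho\Gamma^2\Lambda/n'\Big\}.$$
This function is nonincreasing, and $\Psi(n'/a)\le a\Psi(n')$ for $a\ge1$.

**Lemma 1 (Gradient recovery).** Under Assumptions 2–3, with $m=\lfloor n'\rfloor$ and conditionally on the past,
$$\mathbb E\|\hat g-\nabla\varphi(\bar\theta)\|^2\le864\,\Psi(n')+4\nu^2 .$$

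**Lemma 2 (One-round descent).** Under Assumption 1, conditionally on $\bar\theta$ and $\hat g$,
$$\mathbb EF(\theta^{(t)})\le\tfrac14F(\bar\theta)+\tfrac2\mu\|\hat g-\nabla\varphi(\bar\theta)\|^2 .$$

Both lemmas are proved in Appendix A.

**Theorem 1 (Upper bound).** Under Assumptions 1–3, if $n\ge2rR$, then Algorithm 1 satisfies
$$\mathbb EF(\theta^{(R)})\le4^{-R}F(\theta^{(0)})+\frac C\mu\big(\Psi(n)+\nu^2\big)$$
for a universal constant $C$.

*Proof.* The lemmas give
$$\mathbb EF(\theta^{(t)})\le\tfrac14\mathbb EF(\theta^{(t-1)})+\tfrac2\mu\big(864\cdot2^{R-t+3}\Psi(n)+4\nu^2\big).$$
Unroll this recursion and use $\sum_{t\le R}4^{t-R}2^{R-t}\le2$. ∎

## IV. Performance Evaluation

Our evaluation is analytical. We define the benchmark (Sec. IV-A), examine REVERB-FL with i.i.d. clients (Sec. IV-B), and bound every server with non-i.i.d. clients (Sec. IV-C).

### A. Evaluation Setup

A *general server* knows the loss, the library and all numerical parameters. It sees the raw reserve and knows which client supplied each record. It may communicate with each client separately for any number of rounds. Clients follow its protocol on their possibly perturbed data, and may be asked for any function of those data or of their distribution. This includes local training and exact reports.

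The *minimax floor* $\mathcal R$ is the infimum over general servers of the worst expected excess loss. The worst case ranges over all problems and adversaries satisfying Sec. III with the given $n,\rho,\Gamma,\sigma,H,\mu,L$.

### B. i.i.d. Results

Consider Algorithm 1 of [1], started at $0$ and run with plain SGD, uniform client sampling and equal client weights. We allow any deterministic numbers of rounds and of pretraining, local and retraining steps. Step sizes are deterministic and lie in $[0,1/L]$, and clients share one schedule. Reserve batches may contain any mixture of clean, FGSM, PGD and additive Gaussian noise (AWGN) examples. Batch indices and attack types are chosen independently of the data.

**Theorem 2 (Additive augmentation).** Let $\rho N$ be an integer. For every $D\ge1$ there is a problem with $D+1$ parameters and i.i.d. clients, satisfying Assumptions 1–3 with $L=\mu$ and $H=\ln3$, on which $\rho N$ FGSM attackers force every such run to have
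$$\mathbb EF(\hat\theta)\ge\frac1{2\mu}\Big(\frac1{\rho^2\Gamma^2}+\frac n{\sigma^2D}\Big)^{-1}.$$

*Proof.* See Appendix B. ∎

As $D\to\infty$ the bound tends to $\rho^2\Gamma^2/(2\mu)$, which is the error at the fixed point of undefended FedAvg on this problem. The bound of Theorem 1 does not depend on $D$ under exact reports.

The example also shows how the bound in [1] must be read. Proposition 2 there multiplies the squared reserve mismatch $\varepsilon_r^2$ by $(1-\mu\gamma_r)^r$, where $\gamma_r$ is the server step size. With $\gamma_r=r^{-3/4}$, that bound tends to zero as $r\to\infty$ for a fixed reserve. On our quadratic, clean retraining converges to the reserve minimizer, whose excess loss is $\varepsilon_r^2/(2\mu)$. The mismatch therefore does not contract. A finite, reused reserve cannot be treated as an unbiased oracle for $\nabla\varphi$.

### C. Non-i.i.d. Results

**Theorem 3 (Lower bound).** Fix integers $n,J\ge1$ and $d\ge\max\{8,8\log_2J\}$. Fix $\rho\in(0,1]$ and $\varepsilon,\Gamma,\sigma,\mu>0$. Put $H=\max\{1,\ln J\}$, $\Lambda=H+\ln(1/\rho)$ and
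$$p_*=\min\Big\{\rho,\ \frac{\sigma}{6\Gamma}\sqrt{\frac\Lambda n},\ \frac{\sigma^2}{2\Gamma^2}\Big\}.$$

**(a)** For every $N\ge1/p_*$, there are a cross-entropy loss with weight decay, a library of $J$ attacks of $\ell_\infty$ budget $\varepsilon$, and a finite family of federations satisfying (4) and Assumptions 1–3 with $L=2\mu$, such that every general server has
$$\mathbb EF(\hat\theta)\ge2^{-15}\,\rho\,p_*\Gamma^2/\mu$$
on some federation in the family. Each attacker applies one fixed attack to all its examples. For $J=1$ this attack is FGSM, and it exactly maximizes the loss over the $\ell_\infty$ ball.

**(b)** Suppose instead that attackers may choose an attack, or none, separately for each class. Then the bound holds for every $N$ such that $\rho N$ is an integer, with $H$ in place of $\Lambda$ in $p_*$.

*Proof.* See Appendix C. ∎

In the construction, each attacker's clean data differ from a reference distribution by exactly the amount that its attack cancels. Client messages then reveal nothing, and the reserve must locate many small attacked subpopulations. Part (b) covers the values $N\in\{8,10\}$ and $\rho=1/2$ used in [1].

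**Corollary 1 (Minimax floor).** Suppose $L\ge2\mu$, $n\ge2$, and
$$n\ge\Lambda\Gamma^2/\sigma^2,\qquad n\ge1538\,(L/\mu)\lceil\log_4n\rceil. \tag{5}$$
Then, up to universal constants,
$$\mathcal R\asymp\frac1\mu\min\Big\{\rho^2\Gamma^2,\ \rho\Gamma\sigma\sqrt{\Lambda/n}\Big\}.$$
The formula also holds for losses satisfying (4) with each of the following libraries.

| Library | Order of $\Lambda$ |
|---|---|
| FGSM with known budget $\varepsilon$ | $1+\ln(1/\rho)$ |
| FGSM with any budget in $[0,\varepsilon]$ | $1+\ln(1/\rho)$ |
| All perturbations in $[-\varepsilon,\varepsilon]^d$, $d\ge8$ | $d+\ln(1/\rho)$ |

*Proof.* For the upper bound, request exact reports and first iterate $\theta\leftarrow\theta-G/L$, which uses no reserve records. Since $\|b\|\le\rho\Gamma$, smoothness and strong convexity give
$$F(\theta-G/L)\le F(\theta)-\frac{\|\nabla\varphi(\theta)\|^2-\|b\|^2}{2L}\le\Big(1-\frac\mu L\Big)F(\theta)+\frac{\rho^2\Gamma^2}{2L}.$$
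The initial gap is at most $(\|G\|+\rho\Gamma)^2/(2\mu)$, so the server can compute a number of rounds after which $F\le\rho^2\Gamma^2/\mu$. It then runs Algorithm 1 with $R=\lceil\log_4n\rceil$, which (5) permits. Since $\rho^2\Gamma^2/n\le\Psi(n)$, the error is $O(\Psi(n)/\mu)$. By (5), $\rho\Gamma^2\Lambda/n\le\rho\Gamma\sigma\sqrt{\Lambda/n}$.

For the lower bound, (5) makes the third term of $p_*$ redundant. Apply Theorem 3(a) with $J=\lfloor e^H\rfloor$, for which $\max\{1,\ln J\}\in[H/2,H]$. For the first two rows of the table take $J=1$, and for the third take $J=\lfloor2^{d/8}\rfloor$. ∎

Once the second term is active, reducing the floor by a factor $a$ requires a reserve larger by a factor of order $a^2$. Some bound on the library is also essential. For fixed $n$, letting $J$ and $d$ grow in Theorem 3 leaves a floor of order at least $\min\{\rho^2\Gamma^2,\rho\sigma^2\}/\mu$.

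## V. Limitations

First, the upper bound assumes convex per-example losses, so it does not cover the network used in [1]. We have run no experiments and have not optimized constants. Second, the reserve must be clean, i.i.d. rather than stratified, and hidden until used. The attacks must belong to the library, and for unrestricted perturbations the nets have size exponential in $d$.

Third, Theorem 3 is a worst-case statement. Its classifier is designed for the proof, its inputs are unclipped Gaussians, and its number of classes grows with $n$. Particular models may admit faster rates, as may problems with small total gradient variance. Fourth, we do not claim matching bounds outside (5), or for a fixed number of clients that each attack all their examples.

## VI. Conclusion

Under Assumptions 1–3 and condition (5), we determined the smallest error floor attainable with a clean reserve and a known attack library. It decays as $n^{-1/2}$ and depends on the entropy of the library instead of the size of the model. Training on attacked reserve examples can miss this improvement entirely, while subtracting their fitted gradient shifts attains it. Nonconvex models and efficient fitting for large libraries remain open.

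## Appendix A: Proofs of Lemmas 1 and 2

**Notation recap.** Condition on the past and on the attackers' rules. Put $\beta=G-\nabla\varphi(\bar\theta)=b+\xi$. The unused records are i.i.d. from $P$ and independent of $G$. Note that $2\le k\le3\Lambda$.

### A. Preliminaries

If $m<k$, then $n'<3\Lambda$, so $\rho^2\Gamma^2\le3\Psi(n')$. In this case $\hat g=G$ has mean squared error at most $2\rho^2\Gamma^2+2\nu^2$, which proves Lemma 1.

Assume from now on that $m\ge k$. The error is $\beta-U(\hat w)$. Both $\|b\|$ and $\|U(\hat w)\|$ are at most $\rho\Gamma$, so
$$\mathbb E\|\beta-U(\hat w)\|^2\le8\rho^2\Gamma^2+2\nu^2. \tag{6}$$

### B. Accuracy of the scores

Condition also on $G$ and $z_1,\dots,z_m$. A level-$l$ link $h$ has norm at most $2^{1-l}\Gamma$, and each block at that level has at least $m/(2lk)$ records. The block estimates for $h$ are therefore independent, with mean $\langle h,\beta\rangle$ and standard deviation at most
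$$s_l=2^{1-l}\Gamma\sigma\sqrt{6l\Lambda/m}.$$

Let $E_h$ be the absolute error of their median. If $E_h>t$, at least half of the $lk$ blocks err by more than $t$. For $t\ge s_l$, Chebyshev's inequality and a union bound over subsets of blocks give
$$\Pr(E_h>t)\le2^{lk}(s_l^2/t^2)^{lk/2}=(2s_l/t)^{lk}.$$
Integrating from $\lambda_l=2es_l$ yields $\mathbb E(E_h-\lambda_l)_+\le\lambda_le^{-lk}$.

Define
$$\lambda=\sum_{l=1}^{l_*}\lambda_l,\qquad E_i=\max_v|Y_{iv}-\langle v,\beta\rangle|.$$
Since $\sum_{l\ge1} l2^{1-l}=4$, we have $\lambda\le54\,\Gamma\sigma\sqrt{\Lambda/m}$. Each path contains one link per level, so $(E_i-\lambda)_+\le\sum_l\sum_h(E_h-\lambda_l)_+$, where $h$ ranges over the level-$l$ links of record $i$. There are at most $e^{lH}$ of these, and $e^{l(H-k)}\le\rho$. Hence $\mathbb E(E_i-\lambda)_+\le\rho\lambda$.

The two constraints defining $\mathcal W$ now give, simultaneously for all $w\in\mathcal W$,
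$$\Big|\sum_{i,v}w_{iv}\big(Y_{iv}-\langle v,\beta\rangle\big)\Big|\le Z:=\rho\lambda+\frac1m\sum_i(E_i-\lambda)_+,\qquad \mathbb EZ\le2\rho\lambda.$$
The objective in (2) thus differs from $\|U(w)-\beta\|^2-\|\beta\|^2$ by at most $2Z$. Consequently,
$$\|U(\hat w)-\beta\|^2\le\min_{w\in\mathcal W}\|U(w)-\beta\|^2+4Z. \tag{7}$$

### C. The replayed shifts approximate the bias

For the analysis only, extend the $z_i$ to i.i.d. triples $(z_i,I_i,\Delta_i)$ with the law in (1). Let $v_i$ be a point of $\mathcal V_{l_*}(z_i;\bar\theta)$ nearest to $\Delta_i$. Put $\hat\rho=m^{-1}\sum_iI_i$ and $a=\rho/\max\{\rho,\hat\rho\}$. The weights $w_{iv_i}=aI_i/m$, with all others zero, belong to $\mathcal W$.

Since $a\hat\rho\le\rho$ and $(1-a)\hat\rho=(\hat\rho-\rho)_+$, they satisfy
$$\|U(w)-\beta\|\le\rho2^{-l_*}\Gamma+\Gamma(\hat\rho-\rho)_++\Big\|\frac1m\sum_iI_i\Delta_i-b\Big\|+\|\xi\|.$$
The square of the first term is at most $\rho^2\Gamma^2k/m$. The second term has second moment at most $\Gamma^2\mathrm{Var}(\hat\rho)\le\rho\Gamma^2/m$, because $\mathbb E\hat\rho\le\rho$. The third has second moment at most $\rho\Gamma^2/m$ by independence. Therefore
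$$\mathbb E\|U(w)-\beta\|^2\le20\rho\Gamma^2\Lambda/m+4\nu^2.$$

Together with (7), this gives
$$\mathbb E\|U(\hat w)-\beta\|^2\le432\,\rho\Gamma\sigma\sqrt{\Lambda/m}+20\rho\Gamma^2\Lambda/m+4\nu^2.$$
The smaller of this bound and (6) is at most $432\Psi(m)+4\nu^2$. Since $m\ge n'/2$, Lemma 1 follows. ∎

### D. Reserve-set retraining

We follow the SVRG argument [18], [19], keeping track of the error $e=\hat g-\nabla\varphi(\bar\theta)$. Let $\theta^\star$ minimize $\varphi$. Convexity and smoothness give
$$\|g(z;\theta)-g(z;\theta^\star)\|^2\le2L\big(\ell(z;\theta)-\ell(z;\theta^\star)-\langle g(z;\theta^\star),\theta-\theta^\star\rangle\big).$$
The right side has mean $2LF(\theta)$.

The direction in (3) has conditional mean $\nabla\varphi(\vartheta_j)+e$ and equals
$$\big[g(z'_j;\vartheta_j)-g(z'_j;\theta^\star)\big]-\big[g(z'_j;\bar\theta)-g(z'_j;\theta^\star)-\nabla\varphi(\bar\theta)\big]+e.$$
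The second bracket is centered. The direction's second moment is thus at most $6LF(\vartheta_j)+6LF(\bar\theta)+3\|e\|^2$.

Write $d_j=\vartheta_j-\theta^\star$. Strong convexity and Young's inequality give
$$\langle\nabla\varphi(\vartheta_j)+e,d_j\rangle\ge F(\vartheta_j)+\tfrac\mu2\|d_j\|^2+\langle e,d_j\rangle\ge F(\vartheta_j)-\tfrac1{2\mu}\|e\|^2.$$
Since $6L\eta=1/8$ and $3\eta\le1/\mu$, expanding the square yields
$$\mathbb E\|d_{j+1}\|^2\le\mathbb E\|d_j\|^2-\eta\,\mathbb EF(\vartheta_j)+\tfrac\eta8F(\bar\theta)+\tfrac{2\eta}\mu\|e\|^2.$$
Sum over $j<r$, and use $\|d_0\|^2\le2F(\bar\theta)/\mu$ and Jensen's inequality:
$$\mathbb EF(\theta^{(t)})\le\Big(\frac2{\mu\eta r}+\frac18\Big)F(\bar\theta)+\frac2\mu\|e\|^2.$$
The choice of $r$ makes the coefficient at most $1/4$. ∎

## Appendix B: Proof of Theorem 2

Let $d=1$. Every clean input is $x=0$, and the label $y$ is uniform on the $2D$ signed coordinate vectors of $\mathbb R^D$. Put $u(x)=\Gamma\tanh(x/\varepsilon)/\tanh1$. This function is odd and increasing, with $u(\varepsilon)=\Gamma$ and $|u|<2\Gamma$. For $\theta=(t,w)\in\mathbb R\times\mathbb R^D$, define
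$$\ell((x,y);\theta)=\tfrac\mu2\|\theta\|^2+\Gamma t-\sigma\sqrt D\langle w,y\rangle+u(x)(2\Gamma/\mu-t).$$

The Hessian in $\theta$ is $\mu I$, and clean gradients have covariance at most $\sigma^2I$. FGSM and PGD shifts have norm at most $\Gamma$, and the averaged AWGN shift is zero. So Assumptions 1–3 hold. The clean optimum is $(-\Gamma/\mu,0)$. The loss of a single example is minimized at
$$\mu^{-1}\big(u(x)-\Gamma,\ \sigma\sqrt D\,y\big).$$

Each SGD step and each aggregation takes a convex combination of current iterates and these minimizers. Thus $t<2\Gamma/\mu$ throughout, and the loss is increasing in $x$. It follows that FGSM returns $x=\varepsilon$. The PGD of [1] starts in $[-\varepsilon,\varepsilon]$ and takes projected steps of total length $\varepsilon$, so it returns $x\in[0,\varepsilon]$. AWGN has $\mathbb Eu(x)=0$.

In the output, let $a_0,a_c,a_r$ be the total weights of the initial point, the client examples and the reserve examples. They sum to one and are determined by the schedule. Under uniform sampling, attacked client examples have expected total weight $\rho a_c$. Every reserve example contributes a nonnegative amount to $\mathbb E\hat t+\Gamma/\mu$. Hence
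$$\mathbb E\hat t+\Gamma/\mu\ge(a_0+\rho a_c)\Gamma/\mu\ge\rho(1-a_r)\Gamma/\mu.$$

Labels of distinct examples are independent centered unit vectors, and they are independent of the weights. Merge repeated uses of each example. Cross terms in $\mathbb E\|\hat w\|^2$ then vanish, and Cauchy–Schwarz over the $n$ reserve weights gives $\mathbb E\|\hat w\|^2\ge\sigma^2Da_r^2/(n\mu^2)$. Therefore
$$\mathbb EF(\hat\theta)\ge\frac1{2\mu}\Big(\rho^2\Gamma^2(1-a_r)^2+\frac{\sigma^2D}na_r^2\Big).$$
Minimizing over $a_r$ proves the theorem. ∎

## Appendix C: Proof of Theorem 3

### A. Clients and classes

We use $K=sq$ classes of mass $p$ each, arranged in $s$ groups of $q$ classes. Class $0$ carries the remaining mass.

For part (a), take $p=\lfloor Np_*\rfloor/N$, $s=\lfloor\rho/p\rfloor$ and $q=\lfloor1/\rho\rfloor$. Then $Kp\le1$. Each class in $[K]$ is held by its own $Np$ clients, and the remaining clients hold class $0$.

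For part (b), read $\Lambda$ as $H$ throughout. Take $s=\lceil\rho/p_*\rceil$, $p=\rho/s$ and $q=1$. A fixed set of $\rho N$ clients hold the uniform mixture of the $K$ classes, and the others hold class $0$.

In both cases,
$$p_*/2\le p\le p_*,\qquad \rho/2\le sp\le\rho. \tag{8}$$
Let $M=1+qJ\ge2$. In (a), $M\ge J/(2\rho)$, so $\Lambda\le1+\ln2+\ln M$. In (b), $\Lambda\le1+\ln M$. In either case, $\Lambda\le4\ln M$.

### B. The classifier and the attacks

Put $c=\Gamma/(\varepsilon\sqrt d)$ and $\tau=\sigma/(c\sqrt{2p})$. Let $u(t)=A\tanh(t/A)$, which is odd, increasing and 1-Lipschitz. By dominated convergence, we can choose $A$ so large that
$$\omega:=\mathbb E\,u(\varepsilon+\tau W)\in[\varepsilon/2,\varepsilon],\qquad W\sim\mathcal N(0,1).$$

Let $B=2cA/\mu$. The parameters are $\theta_{y,a}$ for $y\in[K]$ and $a\in[d]$, with the convention $\theta_{0,a}=0$. For $y=0,\dots,K$, define class probabilities $f_y$ by
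$$-\ln f_y(x;\theta)=\ln(K+2)+3cBAd+cB\sum_{a=1}^du(x_a)\big(2+\sin(\theta_{y,a}/B)\big).$$
Each $f_y$ is at most $1/(K+2)$. The remaining probability goes to a class $K+1$ that never occurs. The loss is $\ell=-\ln f_y+\frac{3\mu}4\|\theta\|^2$.

Its Hessian in $\theta$ is diagonal, with entries within $cA/B=\mu/2$ of $3\mu/2$. So Assumption 1 holds with $L=2\mu$. For $y\in[K]$, the vector $g-\frac{3\mu}2\theta$ is supported on row $y$, where its entries are
$$c\,u(x_a)\cos(\theta_{y,a}/B). \tag{9}$$
For $y=0$ it vanishes. Since $c\sqrt d=\Gamma/\varepsilon$, condition (4) follows.

For every $\theta$, the loss has a strictly positive derivative in every input coordinate. FGSM therefore adds $\varepsilon\mathbf 1$, and this is the unique maximizer over the $\ell_\infty$ ball.

We next choose sets $T_0=\varnothing,T_1,\dots,T_J\subseteq[d]$ whose pairwise symmetric differences have size at least $d/8$. For $J=1$, take $T_1=[d]$. For larger $J$, the Varshamov–Gilbert bound [20, Lemma 2.9] supplies such sets whenever $d\ge8$ and $J\le2^{d/8}$. Attack $j$ adds $\varepsilon\mathbf 1_{T_j}$, so it is FGSM restricted to $T_j$. Assumption 3 follows from (4).

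### C. The family of federations

Each group is in one of $M$ states. In the *null* state, all its classes have inputs $\mathcal N(0,\tau^2I)$ and none is attacked. In state $(y,j)$, one class $y$ of the group instead has clean inputs $\mathcal N(-\varepsilon\mathbf 1_{T_j},\tau^2I)$, and its holders apply attack $j$ to it. Class $0$ always has inputs $\mathcal N(0,\tau^2I)$. By (8), at most $\rho N$ clients attack.

To verify Assumption 2, fix a vector $v$ with rows $v_y$. Given the class, the $u(x_a)$ are independent, with variance at most $\tau^2$ and absolute mean at most $\varepsilon$. By (9),
$$\mathrm{Var}\langle v,g\rangle\le\mathbb E\big\langle v,g-\tfrac{3\mu}2\theta\big\rangle^2\le\sum_{y\in[K]}p\,(c^2\tau^2+\Gamma^2)\|v_y\|^2\le\sigma^2\|v\|^2.$$
The last step uses $pc^2\tau^2=\sigma^2/2$ and $p\Gamma^2\le\sigma^2/2$.

After poisoning, every class has input law $\mathcal N(0,\tau^2I)$, whatever the states and whatever model is broadcast. Hence, given the reserve, the law of the entire interaction does not depend on the states. The output $\hat\theta$ is a randomized function of the reserve alone.

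### D. Separation of the minimizers

The objective $\varphi$ is a sum of functions of single coordinates. Call $(y,a)$ *marked* if the group of $y$ is in a state $(y,j)$ with $a\in T_j$. An unmarked coordinate has $\mathbb E[u(x_a)\mid y]=0$, so it is minimized at $0$. A marked coordinate contributes
$$\tfrac{3\mu}4t^2-pc\omega B\sin(t/B)$$
plus a constant. This function has derivative $-pc\omega$ at zero and second derivative in $[\mu,2\mu]$. Its minimizer is therefore at least $pc\varepsilon/(4\mu)$.

Two states of one group have marked sets that differ in at least $d/8$ coordinates. On that group's coordinates, the corresponding minimizers have squared distance at least
$$\frac d8\Big(\frac{pc\varepsilon}{4\mu}\Big)^2=\frac{p^2\Gamma^2}{128\mu^2}. \tag{10}$$

### E. Testing and conclusion

Choose the states independently and uniformly. Fix one group and condition on the states of the others. Let $Q_h$ be the law of the reserve and the protocol's randomness when this group has state $h$, with $h=0$ the null state.

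The joint law of a record's client and class does not depend on $h$. For $h=(y,j)$, the likelihood ratio of one record against the null state has second moment $1+p(e^\gamma-1)$, where
$$\gamma=\varepsilon^2|T_j|/\tau^2\le2p\Gamma^2/\sigma^2\le1.$$
Using $e^\gamma-1\le2\gamma$, the definition of $p_*$ and $\Lambda\le4\ln M$, we obtain
$$\mathbb E_{Q_0}\Big(\frac{dQ_h}{dQ_0}\Big)^2\le\exp\Big(\frac{4np^2\Gamma^2}{\sigma^2}\Big)\le e^{\Lambda/9}\le\sqrt M.$$
This bound also holds for $h=0$.

Decode the group's state by choosing the nearest of the $M$ candidate minimizers to $\hat\theta$ on its coordinates. Let $\mathcal E_h$ be the event that $h$ is decoded. These events are disjoint, so two applications of Cauchy–Schwarz bound the success probability by
$$\frac1M\sum_hQ_h(\mathcal E_h)\le M^{-3/4}\sum_h\sqrt{Q_0(\mathcal E_h)}\le M^{-1/4}<\frac67.$$

When decoding fails, the squared error on the group is at least one quarter of (10). Summing over the $s$ groups and applying strong convexity and (8), the risk averaged over states satisfies
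$$\mathbb EF(\hat\theta)\ge\frac\mu2\cdot\frac s7\cdot\frac{p^2\Gamma^2}{512\mu^2}\ge\frac{\rho\,p_*\Gamma^2}{28672\,\mu}\ge2^{-15}\frac{\rho\,p_*\Gamma^2}\mu .$$
Some federation in the family has risk at least this average. ∎
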